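\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\OO}{\mathcal{O}}
\DeclareMathOperator{\Lin}{Lin}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\GL}{GL}

\title{Internal structure and dimension of compatible preference relations: a quadratic lower bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider partial preferences, that is, asymmetric and transitive relations, which are compatible with the algebraic operations of a real vector space. Gorokhovik showed that the positive cone of such a preference splits into relatively open components forming an upper semilattice, called the internal structure of the preference. A compatible weak preference with $r$ components is described by $r$ linear functions, and we ask how far this extends to partial preferences. The linear hulls of the components represent the internal structure by inclusions between subspaces. Conversely, a finite upper semilattice represented by inclusions between nonzero subspaces of $\R^r$ is the internal structure of a preference on a space of dimension at most $r(r+1)/2$. Our main result is that this quadratic loss cannot be avoided. For every $r\ge2$ and all sufficiently large $N$, the semilattice of nonzero subspaces spanned by vectors from $\{-N,\dots,N\}^r$ does not occur, even as an ordered subset of an internal structure, in dimension less than $\lfloor (r+1)^2/4\rfloor$. This determines the worst case within a factor of two. The same lower bound holds for the number of linearly independent linear functions in any step-linear representation of a preference with this structure. We also obtain integer matrices of rank $r$ such that every nonnegative matrix with the same zero entries has rank at least $\lfloor (r+1)^2/4\rfloor$.
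\end{abstract}

\section{Introduction}

In vector optimization and in decision theory, alternatives are usually compared by means of a convex cone, and the cone is described by linear criteria. When the cone is neither open nor closed, some criteria serve to break the ties left by others. It is natural to ask how many independent criteria are needed to produce a given pattern of priorities.

Gorokhovik \cite{Gor23,Gor24} gave a precise meaning to such a pattern. He decomposed the positive cone of a compatible partial preference into open components, proved that they form an upper semilattice, and called this semilattice the internal structure of the preference. For a weak preference it is a chain, and the preference is represented by a step-linear function built from one linear function per component \cite[Theorem 5.5]{Gor23}. A partial preference is represented by a family of step-linear functions \cite[Theorem 6.4]{Gor23}, but that theorem does not relate the number of linear functions involved to the internal structure.

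For a finite upper semilattice $S$, let $\delta(S)$ be the least dimension of a space carrying a compatible partial preference with internal structure $S$. As we shall see, this is also the least number of independent linear functions in a step-linear representation of such a preference. Let $\ell(S)$ be the least dimension in which the order of $S$ can be represented by inclusions between nonzero subspaces. Corollary 3.8 of \cite{Gor23} implies that $\ell(S)\le\delta(S)$, and for chains both numbers equal $|S|$. The difference between them measures what convexity costs beyond linear algebra.

We show that this cost is quadratic in the worst case. More precisely, for every $r\ge 2$,
\begin{equation}\label{main}
\left\lfloor\frac{(r+1)^2}{4}\right\rfloor\ \le\ \max\{\delta(S)\mid S\text{ finite},\ \ell(S)\le r\}\ \le\ \frac{r(r+1)}2 .
\end{equation}
The lower bound is the new part. It is witnessed by semilattices whose longest chains have only $r$ elements.

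The upper bound comes from the familiar correspondence between subspaces and faces of the cone of positive semidefinite matrices. Lee and Theis \cite{LT} studied the closely related connection between embeddings into subspace lattices, zero patterns and positive semidefinite rank. The best earlier lower bound that we know of is $2r-1$. It follows from the classical argument bounding the neighborliness of a polytope \cite[Section 7.1]{Gru}; see Example \ref{neigh}. Non-embeddability theorems for order complexes, such as those of Tancer and Vorwerk \cite{TV}, cannot give more than a linear bound, since a complex of dimension at most $r-1$ embeds in $\R^{2r-1}$. Closed cones with modular face lattices were compared with cones of Hermitian matrices by Labardini-Fragoso, Neumann-Coto and Takane \cite{LNT}. Their methods use continuous families of faces, which a finite structure does not have. Other work on prescribed facial structure concerns the dimensions of the faces \cite{RSY,RT}, and Saunderson \cite{Sau} combines chains of faces with Ramsey's theorem to obstruct conic representations.

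The material is arranged in the following way.

Section 2 recalls the notions we need from \cite{Gor23} and states two classical theorems.

In Section 3 we express $\delta(S)$ as the least rank of a nonnegative matrix with prescribed zeros and deduce the upper bound in \eqref{main}.

Section 4 introduces convex models of $\Q^r$, which arise as limits of such matrices. Gallai's theorem allows us to choose a model in which all subspaces of the same dimension have images of the same rank.

In Section 5 we compare the successive increments of these ranks. The main result of that section, Theorem \ref{modelbound}, is a quadratic lower bound for the dimension of a convex model.

In Section 6 we return to finite matrices and semilattices and prove the lower bound in \eqref{main} (Theorem \ref{final}).

\section{Preliminaries}

\subsection{Compatible preferences and their internal structure}

Let $Y$ be a real vector space. A \emph{compatible partial preference} on $Y$ is a relation of the form
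$$
y\prec z\iff z-y\in P_\prec ,
$$
where the \emph{positive cone} $P_\prec$ is closed under addition and multiplication by positive reals and does not contain $0$. We always assume $P_\prec\neq\varnothing$. The preference is \emph{weak} if incomparability with respect to $\prec$ is transitive.

For $y,z\in P_\prec$ write $y\unlhd z$ if $z-\mu y\in P_\prec$ for some $\mu>0$. This is a preorder. Its equivalence classes are convex cones, called the \emph{open components} of $P_\prec$, and $E_y$ denotes the component containing $y$. The set $\OO(P_\prec)$ of components, with the induced order $\unlhd^*$, is the \emph{internal structure} of $\prec$. By \cite[Theorem 3.7 and Corollary 3.8]{Gor23} it is an upper semilattice, and
\begin{gather}
E_y\vee E_z=E_{y+z},\label{join}\\
\Lin(E)\cap P_\prec=\bigcup\{E'\in\OO(P_\prec)\mid E'\unlhd^*E\},\label{hull}
\end{gather}
where $\Lin$ denotes the linear hull.

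A \emph{cortege} is a linearly ordered family of linear functions on $Y$ with two properties: if some member is nonzero at a point, then there is a first such member; and each member is the first nonzero one at some point. The associated \emph{step-linear function} takes at $y$ the value of the first member that is nonzero at $y$, and the value $0$ if there is none. A nonempty family $\mathcal U$ of step-linear functions \emph{represents} $\prec$ if
$$
y\prec z\iff u(z-y)>0\ \text{ for all }u\in\mathcal U .
$$
Every compatible partial preference has such a representation \cite[Theorem 6.4]{Gor23}.

\subsection{Two classical theorems}

The first tool is Gallai's theorem \cite[Section 2.3]{GRS}. The rational form below follows from the usual integer form by clearing denominators.

\begin{theorem}\label{gallai}
Let a finite-dimensional vector space over $\Q$ be coloured with finitely many colours, and let $\mathcal E$ be a finite subset of it. Then there are a vector $a$ and a rational $\lambda>0$ such that all points of $a+\lambda\mathcal E$ have the same colour.
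\end{theorem}

The second is the compactness theorem of first-order logic \cite[Section 2.1]{Mar}, applied to ordered fields. By a \emph{condition} we mean a finite Boolean combination of polynomial equations and inequalities with integer coefficients.

\begin{theorem}\label{compact}
Suppose that every finite part of a system of conditions, in any number of unknowns, has a solution in some ordered field. Then the whole system has a solution in some ordered field.
\end{theorem}

We also use the elementary fact that finitely many subspaces of $\Q^r$ of the same dimension have a common complement.

\section{The dimension of a finite internal structure}

In this section $S$ is a nonempty finite upper semilattice, and $S^0$ is obtained from $S$ by adjoining a new least element $0$. An \emph{order embedding} is a map $f$ such that $s\le t\iff f(s)\le f(t)$. It need not preserve joins.

\begin{definition}
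Let $\delta(S)$ be the least dimension of a real vector space carrying a compatible partial preference with $\OO(P_\prec)\cong S$. Let $\ell(S)$ be the least $r$ such that $S$ has an order embedding into the set of nonzero subspaces of $\R^r$. We say that a real matrix $M$ indexed by $S\times S^0$ \emph{fits} $S$ if $M(s,t)=0$ for $s\le t$ and $M(s,t)>0$ otherwise.
\end{definition}

\begin{theorem}\label{matrix}
The number $\delta(S)$ is well defined and equals the least rank of a matrix that fits $S$. Moreover, if $\prec$ is a compatible partial preference on $Y$ and $S$ has an order embedding into $\OO(P_\prec)$, then $\dim Y\ge\delta(S)$.
\end{theorem}

\begin{proof}
Let $M$ fit $S$ and let $Y\subset\R^{S^0}$ be its row space. For $s\in S$ put
$$
E(s):=\{y\in Y\mid y_t=0\text{ for }t\ge s,\ \ y_t>0\text{ for all other }t\in S^0\}.
$$
These sets are disjoint cones, $E(s)$ contains the row indexed by $s$, and $E(s)+E(s')\subset E(s\vee s')$. Their union $P$ is therefore a convex cone. It does not contain the origin, because $y_0>0$ on $P$.

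Let $y\in E(s)$ and $z\in E(t)$. If $s\le t$, the support of $y$ lies in that of $z$, so $z-\mu y\in E(t)$ for small $\mu>0$. If $s\not\le t$, then $(z-\mu y)_t<0$ for every $\mu>0$. Thus $y\unlhd z$ if and only if $s\le t$. Hence $\OO(P)\cong S$, while $\dim Y$ is the rank of $M$.

Now let $\prec$ be a preference on any space $Y$, and let $s\mapsto E(s)$ be an order embedding of $S$ into $\OO(P_\prec)$. Choose $y^s\in E(s)$. For $t\in S^0$ let $L_t$ be the linear hull of $\{y^s\mid s\le t\}$, and let $C_t\subset P_\prec$ be the convex hull of $\{y^s\mid s\not\le t\}$.

These two sets are disjoint. For $t=0$ this holds because $L_0=\{0\}$. For $t\in S$, \eqref{hull} gives $L_t\subset\Lin(E(t))$, so a common point $z$ would satisfy $E_z\unlhd^*E(t)$. By \eqref{join} it would also satisfy $E(s)\unlhd^*E_z$ for some $s\not\le t$, which is impossible.

Since $C_t$ is a polytope or is empty, separation in the linear hull of the vectors $y^s$ gives a linear function $\phi_t$ that vanishes on $L_t$ and is positive on $C_t$. The matrix $(\phi_t(y^s))$ fits $S$ and has rank at most $\dim Y$. The two parts of the proof together give all the assertions.
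\end{proof}

\begin{corollary}\label{upper}
$\ell(S)\le\delta(S)\le \ell(S)(\ell(S)+1)/2$.
\end{corollary}

\begin{proof}
By \eqref{hull}, the map $E\mapsto\Lin(E)$ is an order embedding. This gives the first inequality. For the second, let $s\mapsto U_s$ be an order embedding into the nonzero subspaces of $\R^r$. Let $A_s$ be the orthogonal projector onto $U_s$, and put $A_0=0$. The number $M(s,t):=\operatorname{tr}(A_s(I-A_t))$ is the sum of the squares of the entries of $(I-A_t)A_s$, so $M$ fits $S$. Its rank is at most $r(r+1)/2$, the dimension of the space of symmetric matrices.
\end{proof}

\begin{corollary}\label{step}
Let a family $\mathcal U$ of step-linear functions represent a compatible partial preference $\prec$ on a space $Y$ of arbitrary dimension. If $S$ has an order embedding into $\OO(P_\prec)$, then the corteges defining $\mathcal U$ together contain at least $\delta(S)$ linearly independent functions. This bound is attained for some preference with internal structure $S$.
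\end{corollary}

\begin{proof}
We may suppose that the members of the corteges span a space of finite dimension $m$. Their common kernel $L$ has codimension $m$. Each $u\in\mathcal U$ is constant on the cosets of $L$, so $P_\prec$ is the full preimage of its image in $Y/L$. This image is therefore a positive cone, and the quotient map both preserves and reflects $\unlhd$. Theorem \ref{matrix}, applied to $Y/L$, gives $m\ge\delta(S)$. For the last assertion, take any representation of a preference with structure $S$ on a space of dimension $\delta(S)$.
\end{proof}

The number $\ell(S)$ is at least the \emph{height} of $S$, that is, the largest number of elements in a chain. Theorem \ref{matrix} gives $\delta(S)\le|S|$. So $\ell(S)=\delta(S)=|S|$ when $S$ is a chain. The following classical argument separates the two numbers.

\begin{example}[cf.\ {\cite[Section 7.1]{Gru}}]\label{neigh}
Let $r\ge2$, and let $S$ consist of the set $\{1,\dots,2r-1\}$ and its nonempty subsets with at most $r-1$ elements. The height of $S$ is $r$, and vectors in general position in $\R^r$ show that $\ell(S)=r$.

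In a cone with structure $S$, choose a vector from each of the $2r-1$ minimal components. A linear dependence would equate positive combinations over two disjoint nonempty index sets. One of these sets has at most $r-1$ elements, so by \eqref{join} the two combinations lie in different components. Hence the vectors are independent and $\delta(S)\ge2r-1$.
\end{example}

\section{Convex models of a rational vector space}

Fix integers $r\ge2$ and $d\ge1$. All subspaces and hyperplanes below pass through the origin.

\begin{definition}\label{defmodel}
A \emph{convex model of $\Q^r$ of dimension $d$}, or briefly a \emph{model}, is a map $v:\Q^r\to\K^d$, where $\K$ is an ordered field, such that $v(0)=0$ and for every hyperplane $H\subset\Q^r$ there is a linear function $\phi_H:\K^d\to\K$ with
\begin{equation}\label{model}
\phi_H(v(x))=0\ \text{ for }x\in H,\qquad \phi_H(v(x))>0\ \text{ for }x\notin H .
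\end{equation}
\end{definition}

No continuity or algebraicity of $v$ is assumed, and the field may vary from one model to another. The map $x\mapsto xx^{\top}$ is a model of dimension $r(r+1)/2$.

For $A\subset\Q^r$ let $\rk_v(A)$ be the dimension of the $\K$-linear hull of $v(A)$. Given a sequence $\rho=(\rho_0,\dots,\rho_r)$ of nonnegative integers, call a model $v$ a \emph{$\rho$-model} if
$$
\rk_v(U)\le\rho_{\dim U}\quad\text{for every subspace }U\subset\Q^r .
$$
If $v$ is a $\rho$-model and $g\in\GL_r(\Q)$, then $v\circ g$ is a $\rho$-model, and $\rk_{v\circ g}(A)=\rk_v(gA)$.

Regard the coordinates of all $v(x)$ and all $\phi_H$ as unknowns. Each requirement in \eqref{model} is a condition in the sense of Theorem \ref{compact}. So is any upper or lower bound on $\rk_v(A)$ for a finite set $A$, since it can be expressed through minors. An upper bound on $\rk_v(U)$ amounts to the same bound for all finite $A\subset U$. Thus $\rho$-models are described by a system of conditions.

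Throughout the rest of this section and Section 5, suppose that a model of dimension $d$ exists. Among the sequences $\rho$ for which there is a $\rho$-model of dimension $d$, \emph{fix one with the least sum}. Then $\rho_0=0$ and $\rho_r\le d$. Also $\rho_j\ge1$ for $j\ge1$, since \eqref{model} forces $v(x)\ne0$ for $x\ne0$.

\begin{proposition}\label{test}
For each $j\in\{1,\dots,r\}$ there is a finite set $T_j\subset\Q^j$ with the following property. For every $\rho$-model $v$ and every finite list of linear injections $\iota_1,\dots,\iota_p:\Q^j\to\Q^r$, there is $g\in\GL_r(\Q)$ such that
$$
\rk_{v\circ g}(\iota_qT_j)=\rho_j\qquad(q=1,\dots,p).
$$
\end{proposition}

\begin{proof}
Add to the system describing $\rho$-models the conditions $\rk_v(A)<\rho_j$, for all finite sets $A$ lying in a $j$-dimensional subspace. By the choice of $\rho$, the enlarged system has no solution. Theorem \ref{compact} therefore gives finite sets $A_1,\dots,A_m$, lying in $j$-dimensional subspaces $Z_1,\dots,Z_m$, such that every $\rho$-model has rank $\rho_j$ on at least one $A_i$. This remains true if the same automorphism of $\Q^r$ is applied to all the $A_i$.

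Write $\Q^r=\Q^j\times\Q^{r-j}$. The $Z_i$ have a common complement, so we may assume that $Z_i$ is the graph of a linear map $B_i:\Q^j\to\Q^{r-j}$. Let $T_j$ be the projection of $A_1\cup\dots\cup A_m$ to $\Q^j$. For a linear map $B:\Q^j\to\Q^{r-j}$ and $c\in\GL_j(\Q)$ put
$$
T(B,c):=\{(cy,Bcy)\mid y\in T_j\}.
$$
This set lies in the graph of $B$, so its rank in any $\rho$-model is at most $\rho_j$. Since $A_i\subset T(B_i,I)$,
\begin{equation}\label{some}
\text{every $\rho$-model has rank $\rho_j$ on at least one of the sets }T(B_i,I).
\end{equation}

Now let $v$ and $\iota_1,\dots,\iota_p$ be given. After composing all the injections with one automorphism, which can be absorbed into $g$, we may assume that their images are graphs. Then $\iota_qT_j=T(C_q,c_q)$ for suitable $C_q$ and $c_q$.

Colour a linear map $B$ by the least $q$ for which $\rk_v(T(B,c_q))<\rho_j$, and by $0$ if there is no such $q$. Put
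$$
\mathcal E:=\{C_q\mid q\le p\}\cup\{B_ic_q^{-1}\mid i\le m,\ q\le p\}.
$$
By Theorem \ref{gallai}, some set $B_*+\lambda\mathcal E$ with $\lambda>0$ is monochromatic. (For $j=r$ there is only one map $B$, and this is trivial.) Define automorphisms of $\Q^r$ by
$$
g(y,z):=(y,B_*y+\lambda z),\qquad \hat c_q(y,z):=(c_qy,z).
$$
They satisfy
$$
gT(B,c)=T(B_*+\lambda B,c),\qquad \hat c_qT(B,I)=T(Bc_q^{-1},c_q).
$$
If the common colour were some $q\ge1$, the $\rho$-model $v\circ g\circ\hat c_q$ would have rank less than $\rho_j$ on every $T(B_i,I)$, contrary to \eqref{some}. So the common colour is $0$. Consequently
$$
\rk_{v\circ g}(\iota_qT_j)=\rk_v(T(B_*+\lambda C_q,c_q))=\rho_j
$$
for every $q$.
\end{proof}

\begin{theorem}\label{uniform}
There is a $\rho$-model $v$ such that, for every $j\in\{1,\dots,r\}$,
\begin{equation}\label{full}
\rk_v(\iota T_j)=\rho_j\quad\text{for every linear injection }\iota:\Q^j\to\Q^r .
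\end{equation}
In particular, $\rk_v(U)=\rho_{\dim U}$ for every subspace $U\subset\Q^r$.
\end{theorem}

\begin{proof}
We obtain \eqref{full} for one index after another. Suppose that a $\rho$-model $v$ satisfies it for all indices smaller than $j$. Then so does $v\circ g$ for every $g\in\GL_r(\Q)$. By Proposition \ref{test}, any finitely many of the conditions \eqref{full} with index $j$ hold for some $v\circ g$. Theorem \ref{compact} now gives a $\rho$-model, possibly over another ordered field, that satisfies \eqref{full} for all indices up to $j$.

For the last assertion, choose $\iota$ with image $U$.
\end{proof}

\section{A lower bound for the dimension of convex models}

Fix a model $v$ as in Theorem \ref{uniform}. Let $V(U)$ be the $\K$-linear hull of $v(U)$, and put
$$
k_j:=\rho_j-\rho_{j-1}\qquad(j=1,\dots,r).
$$
If $U'$ is a hyperplane of a subspace $U$, then $U'=U\cap H$ for some hyperplane $H$ of $\Q^r$. The function $\phi_H$ vanishes on $V(U')$ and is positive on $v(U\setminus U')$. In particular, $k_j\ge1$ for every $j$.

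We shall show that a small increment must be followed by a strictly smaller one. Comparisons of this kind are familiar for polynomial maps, for instance from Green's hyperplane restriction theorem \cite{Gre}, but $v$ need not be polynomial. In Propositions \ref{equal}--\ref{add} we fix $n\in\{2,\dots,r\}$ and assume, with a view to a contradiction, that
\begin{equation}\label{assume}
k:=k_{n-1}\le n-2\qquad\text{and}\qquad k_n\ge k .
\end{equation}
Since $k\ge1$, this implies $n\ge3$. We identify $\Q^n$ with a coordinate subspace of $\Q^r$, work inside it, and put $V:=V(\Q^n)$.

\begin{proposition}\label{equal}
If \eqref{assume} holds, then $k_n=k$.
\end{proposition}

\begin{proof}
Suppose that $k_n\ge k+1$, and let $H$ be a hyperplane of $\Q^n$. There are $k+1$ points of $\Q^n\setminus H$ whose images are linearly independent modulo $V(H)$. As $k+1\le n-1$, these points lie in a hyperplane $H'$ of $\Q^n$, and $H'\neq H$. Their images belong to $V(H')$ and are independent modulo $V(H\cap H')\subset V(H)$. This is impossible, since $V(H')/V(H\cap H')$ has dimension $k_{n-1}=k$.
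\end{proof}

For a nonzero linear function $h$ on $\Q^n$, let $\Phi_h\subset V^*$ be the annihilator of $V(\ker h)$. For independent $h,h'$, let $\Phi_{h,h'}\subset V^*$ be the annihilator of $V(\ker h\cap\ker h')$. By Proposition \ref{equal},
\begin{equation}\label{dims}
\dim\Phi_h=k,\qquad \dim\Phi_{h,h'}=2k .
\end{equation}
Moreover, $\Phi_{h,h'}$ contains $\Phi_{h''}$ for every nonzero linear combination $h''$ of $h$ and $h'$.

Call a linearly independent ordered triple $(h_1,h_2,h_3)$ \emph{regular} if $\Phi_{h_1}\cap\Phi_{h_2,h_3}=\{0\}$ or, equivalently, if
$$
V(\ker h_1)+V(\ker h_2\cap\ker h_3)=V .
$$

\begin{proposition}\label{regular}
If \eqref{assume} holds, then $(\Q^n)^*$ has a basis $e_1,\dots,e_n$ such that every independent triple from the set
$$
\mathcal C:=\{a_1e_1+\dots+a_ne_n\mid a_i\in\{-1,0,1\}\}\setminus\{0\}
$$
is regular.
\end{proposition}

\begin{proof}
Choose a finite family $\mathcal W$ of $(n-2)$-dimensional subspaces of $\Q^n$ such that every subset of $T_n$ with at most $n-2$ elements lies in one of them. We claim that, for every nonzero $h\in(\Q^n)^*$ and every $c\in\GL_n(\Q)$,
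\begin{equation}\label{cover}
V(\ker h)+V(cW)=V\quad\text{for some }W\in\mathcal W .
\end{equation}
Indeed, $v(cT_n)$ spans $V$ by \eqref{full}. Hence some $k\le n-2$ of these vectors span $V$ modulo $V(\ker h)$, and the corresponding points lie in one of the subspaces $cW$.

Since $c$ is arbitrary, the claim remains true when an automorphism is applied to $\mathcal W$. We may therefore assume that the first two coordinate vectors span a common complement of its members. Then
$$
\mathcal W=\{W_B\mid B\in\mathcal B\},\qquad W_B:=\ker\,[\,I_2\mid B\,],
$$
for a finite set $\mathcal B$ of rational $2\times(n-2)$ matrices.

Write linear functions as rows. Let $\mathcal T$ be the set of independent ordered triples of rows with entries in $\{-1,0,1\}$. It suffices to find an invertible matrix $g$ such that $\tau g:=(h_1g,h_2g,h_3g)$ is regular for all $\tau=(h_1,h_2,h_3)\in\mathcal T$. The rows of $g$ then form the required basis. Suppose that there is no such $g$.

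For $\tau\in\mathcal T$ let $R_\tau$ be the matrix with rows $h_2,h_3$, and let $D_\tau(g)$ be the left $2\times2$ block of $R_\tau g$. Each $R_\tau$ has rank $2$, so
$$
p(g):=\det g\cdot\prod_{\tau\in\mathcal T}\det D_\tau(g)
$$
is a nonzero polynomial on $\Q^{n\times n}$. Give $g$ the colour $0$ if $p(g)=0$. Otherwise colour it by some $\tau\in\mathcal T$ for which $\tau g$ is not regular.

For $\tau\in\mathcal T$ and $B\in\mathcal B$, the independence of $h_1,h_2,h_3$ allows us to choose a matrix $G_{\tau,B}$ with
$$
h_1G_{\tau,B}=0,\qquad R_\tau G_{\tau,B}=[\,0\mid B\,].
$$
Let $\mathcal E$ consist of these matrices and of all matrices with entries in $\{0,1,\dots,\deg p\}$. By Theorem \ref{gallai}, some set $g_0+\lambda\mathcal E$ with $\lambda>0$ is monochromatic. A nonzero polynomial cannot vanish on a grid with more points on each side than its degree. So the common colour is a triple $\tau=(h_1,h_2,h_3)$.

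Write $R_\tau g_0=[\,D\mid D'\,]$. Since $0\in\mathcal E$, we have $p(g_0)\ne0$, and $D$ is invertible. Define $c\in\GL_n(\Q)$ by
$$
c^{-1}=\begin{pmatrix}D&D'\\0&\lambda I_{n-2}\end{pmatrix}.
$$
For $g=g_0+\lambda G_{\tau,B}$ we have
$$
h_1g=h_1g_0,\qquad R_\tau g=[\,D\mid D'+\lambda B\,]=[\,I_2\mid B\,]\,c^{-1}.
$$
Thus $\ker h_2g\cap\ker h_3g=cW_B$. As $\tau g$ is not regular, $V(\ker h_1g_0)+V(cW_B)\ne V$. This holds for every $B\in\mathcal B$, contrary to \eqref{cover}.
\end{proof}

Fix such a basis. Since $n\ge3$, every independent pair in $\mathcal C$ extends to an independent triple in $\mathcal C$. Regularity and \eqref{dims} therefore give
\begin{equation}\label{pair}
\Phi_{h,h'}=\Phi_h\oplus\Phi_{h'}\quad\text{for independent }h,h'\in\mathcal C .
\end{equation}
Using regularity again, we see that the sum $\Phi_h+\Phi_{h'}+\Phi_{h''}$ is direct for independent $h,h',h''\in\mathcal C$.

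Put $e:=e_n$, and let $\mathcal A$ be the set of elements of $\mathcal C$ whose coefficient at $e_n$ is zero. For $a\in\mathcal A$, the $k$-dimensional space $\Phi_{e+a}$ lies in $\Phi_e\oplus\Phi_a$ and meets $\Phi_a$ only in $0$. Hence it is the graph of a linear map $J_a:\Phi_e\to\Phi_a$, that is,
\begin{equation}\label{graph}
\Phi_{e+a}=\{f+J_af\mid f\in\Phi_e\}.
\end{equation}
The next proof is a form of the classical construction of addition in a projective geometry, due to von Staudt and used for modular lattices by von Neumann \cite{vN}.

\begin{proposition}\label{add}
If \eqref{assume} holds and $a=\sum_{i<n}a_ie_i$ with all $a_i\in\{-1,1\}$, then $J_a=\sum_{i<n}a_iJ_{e_i}$.
\end{proposition}

\begin{proof}
We first show that
\begin{equation}\label{additive}
J_{b+c}=J_b+J_c\quad\text{whenever $b,c\in\mathcal A$ are independent and $b+c\in\mathcal A$.}
\end{equation}
Let $f\in\Phi_e$. By \eqref{pair}, $J_{b+c}f=\beta+\gamma$ with $\beta\in\Phi_b$ and $\gamma\in\Phi_c$. The element $f+\beta+\gamma$ belongs to $\Phi_{e+b+c}\subset\Phi_{e+b}\oplus\Phi_c$. So it equals $f'+J_bf'+\gamma'$ for some $f'\in\Phi_e$ and $\gamma'\in\Phi_c$. The sum $\Phi_e+\Phi_b+\Phi_c$ is direct, whence $f'=f$ and $\beta=J_bf$. By symmetry $\gamma=J_cf$, which proves \eqref{additive}.

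Given $i<n$, choose $l<n$ with $l\ne i$. Two applications of \eqref{additive} give
$$
J_{e_l}=J_{e_l+e_i}+J_{-e_i}=J_{e_l}+J_{e_i}+J_{-e_i}.
$$
Therefore $J_{-e_i}=-J_{e_i}$. It remains to apply \eqref{additive} while adding the terms $a_ie_i$ one at a time.
\end{proof}

The signs in \eqref{model} now produce the contradiction.

\begin{theorem}\label{slopes}
For every $n\in\{2,\dots,r\}$ we have $k_{n-1}\ge\min\{n-1,\ k_n+1\}$.
\end{theorem}

\begin{proof}
If the inequality fails, then \eqref{assume} holds and the preceding propositions apply. Let $x_1,\dots,x_n$ be the basis of $\Q^n$ dual to $e_1,\dots,e_n$. For $l\ne i$, every element of $\Phi_{e_l}$ vanishes at $v(x_i)$. Define linear functions $w_1,\dots,w_{n-1}$ on $\Phi_e$ by
$$
w_i(f):=(J_{e_i}f)(v(x_i)).
$$

Take any signs $a_1,\dots,a_{n-1}\in\{-1,1\}$ and put $a=\sum_{i<n}a_ie_i$. By \eqref{model} there is $\psi\in\Phi_{e+a}$ that is positive at $v(x)$ for every $x\in\Q^n\setminus\ker(e+a)$. By \eqref{graph} and Proposition \ref{add},
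$$
\psi=f_a+\sum_{i<n}a_iJ_{e_i}f_a\quad\text{for some }f_a\in\Phi_e .
$$
Since $(e+a)(x_i)=a_i\ne0$, evaluation at $v(x_i)$ gives
$$
a_iw_i(f_a)=\psi(v(x_i))>0\qquad(i=1,\dots,n-1).
$$

Suppose that $\sum_{i<n}\mu_iw_i=0$ with $\mu_i\in\K$. Choose the signs so that $\mu_i=|\mu_i|a_i$. Then $\sum_{i<n}|\mu_i|\,a_iw_i(f_a)=0$, and so all $\mu_i$ vanish. Thus $w_1,\dots,w_{n-1}$ are linearly independent. It follows that $k=\dim\Phi_e\ge n-1$, contrary to \eqref{assume}.
\end{proof}

\begin{theorem}\label{modelbound}
For $r\ge2$, every convex model of $\Q^r$, over any ordered field, has dimension at least $\lfloor(r+1)^2/4\rfloor$.
\end{theorem}

\begin{proof}
Given a model of dimension $d$, choose $\rho$ and $v$ as above. We show by downward induction that $k_j\ge\min\{j,r+1-j\}$. For $j=r$ this says that $k_r\ge1$. If it holds for $j+1$, then Theorem \ref{slopes} gives
$$
k_j\ge\min\{j,\ k_{j+1}+1\}\ge\min\{j,\ j+2,\ r+1-j\}=\min\{j,\ r+1-j\}.
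$$
Consequently
\[
d\ge\rho_r=\sum_{j=1}^rk_j\ge\sum_{j=1}^r\min\{j,r+1-j\}=\left\lfloor\frac{(r+1)^2}4\right\rfloor .\qedhere
\]
\end{proof}

\section{Finite internal structures requiring quadratic dimension}

For integers $r\ge2$ and $N\ge1$ put $X_{r,N}:=\{-N,\dots,N\}^r\setminus\{0\}$. The matrix of inner products $\langle x,y\rangle$, where $x,y\in X_{r,N}$, is an integer matrix of rank $r$. Squaring its entries gives a nonnegative matrix with the same zeros and rank at most $r(r+1)/2$. For large $N$, no other choice of positive entries can halve this bound.

\begin{theorem}\label{zeros}
For every $r\ge2$ there is $N_0(r)$ such that the following holds for all $N\ge N_0(r)$. If $M$ is a nonnegative real matrix indexed by $X_{r,N}\times X_{r,N}$ and
$$
M(x,y)=0\iff\langle x,y\rangle=0,
$$
then $M$ has rank at least $\lfloor(r+1)^2/4\rfloor$.
\end{theorem}

\begin{proof}
Put $d:=\lfloor(r+1)^2/4\rfloor-1$, and suppose that such matrices of rank at most $d$ exist for arbitrarily large $N$. Each of them can be written as $M(x,y)=\psi_y(u_x)$, with vectors $u_x\in\R^d$ and linear functions $\psi_y$ on $\R^d$.

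Consider a finite part of the system in Definition \ref{defmodel}. It involves finitely many points and hyperplanes of $\Q^r$. For large $N$, each of these nonzero points $x$ is proportional to some $\bar x\in X_{r,N}$, and each of these hyperplanes $H$ has a normal vector $y_H\in X_{r,N}$. The assignments $v(0):=0$, $v(x):=u_{\bar x}$ and $\phi_H:=\psi_{y_H}$ solve this finite part over $\R$.

By Theorem \ref{compact} there is a convex model of $\Q^r$ of dimension $d$. This contradicts Theorem \ref{modelbound}.
\end{proof}

Let $S_{r,N}$ be the set of nonzero subspaces of $\R^r$ spanned by subsets of $X_{r,N}$, ordered by inclusion. It is a finite upper semilattice in which the join is the sum of subspaces.

\begin{theorem}\label{final}
Let $r\ge2$ and $N\ge N_0(r)$. Then $S_{r,N}$ has height $r$, $\ell(S_{r,N})=r$, and
$$
\left\lfloor\frac{(r+1)^2}4\right\rfloor\le\delta(S_{r,N})\le\frac{r(r+1)}2 .
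$$
Moreover, let $\prec$ be a compatible partial preference on a real vector space $Y$ such that $S_{r,N}$ has an order embedding into $\OO(P_\prec)$. Then $\dim Y\ge\lfloor(r+1)^2/4\rfloor$, and the corteges of any family of step-linear functions representing $\prec$ together contain at least $\lfloor(r+1)^2/4\rfloor$ linearly independent functions.
\end{theorem}

\begin{proof}
The semilattice consists of nonzero subspaces of $\R^r$ and contains a chain of $r$ coordinate subspaces. Hence its height and $\ell(S_{r,N})$ both equal $r$. The upper bound follows from Corollary \ref{upper}.

Let $M$ fit $S_{r,N}$, and identify the adjoined least element with the zero subspace. For $x,y\in X_{r,N}$ put
$$
M'(x,y):=M\bigl(\R x,\ \Lin(X_{r,N}\cap y^\perp)\bigr).
$$
This matrix is nonnegative and vanishes exactly when $\langle x,y\rangle=0$. It is obtained from $M$ by deleting and repeating rows and columns, so its rank does not exceed that of $M$. Theorems \ref{zeros} and \ref{matrix} give the lower bound. The remaining assertions follow from Theorem \ref{matrix} and Corollary \ref{step}.
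\end{proof}

Together with Corollary \ref{upper}, this proves \eqref{main}. In particular, the bound of one linear function per level of the internal structure, valid for weak preferences, has no subquadratic analogue for partial preferences. This is so even for finite structures of height $r$ that are represented by subspaces of $\R^r$.

\begin{corollary}
Let $r\ge2$ and $N\ge N_0(r)$. If $S_{r,N}$ has an order embedding into the set of nonempty faces of a convex polytope $Q\subset\R^m$, then $m\ge\lfloor(r+1)^2/4\rfloor-1$.
\end{corollary}

\begin{proof}
The set $\{(tq,t)\mid q\in Q,\ t>0\}$ is a positive cone in $\R^{m+1}$. Its open components are the cones over the relative interiors of the nonempty faces of $Q$, ordered as the faces are (see \cite[Theorem 18]{Gor24}). Apply Theorem \ref{final}.
\end{proof}

\begin{remark}
The two bounds in \eqref{main} differ by a factor of less than two. We have not determined the exact maximum, and in particular we do not know whether it equals $r(r+1)/2$ for every $r$. The proof uses compactness and gives no explicit estimate for $N_0(r)$.
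\end{remark}

\end{document}
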